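# A Strongly Polynomial Strategy Improvement Algorithm for Mean Payoff Games Guided by Signs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial switching rule for the strategy improvement scheme of Björklund, Sandberg, and Vorobyov. The rule never sees a weight. It knows the unweighted graph and, for each strategy visited, the signs of the reduced weights on the edges of both players. The best earlier bounds known to us for such rules are subexponential.

In a mean payoff game with $n$ vertices, $m$ edges, and $k$ vertices of Max, our deterministic rule makes $O(km^2\log n)$ single attractive switches. It chooses them in $n^{O(1)}$ bit operations, by running one of the recent polynomial time game solvers on guessed weights. A randomized variant makes $O(k^8\log k\log n)$ switches in expectation and solves the threshold problem in expected time $O(nm+km\log^2 n+k^{O(1)}\log n)$. For fixed $k\ge2$, this number of switches is optimal among sign-based rules. We do not lower the exponent of the fastest unrestricted algorithms on general games.

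## 1 Introduction

In a *mean payoff game* (MPG), Max and Min move a pebble forever through a weighted directed graph and compete over the long-run average weight [7]. Björklund, Sandberg, and Vorobyov [2] solve these games by strategy improvement. They evaluate a strategy of Max by shortest distances to a sink and repeatedly make an *attractive switch*, which replaces one chosen edge by an edge promising a longer distance. Their main theorem bounds the expected time by

$$\min\big(O(n^2mW),\ 2^{O(\sqrt{n\log n})}\big),$$

where $W$ is the largest absolute weight. They ask whether some improvement scheme is polynomial.

For unrestricted algorithms much has changed. The first term was reduced to $O(nmW)$ [3]. In 2026 OpenAI found a strongly polynomial algorithm based on a recursive price search; see the accounts in [6,12]. Comin [6], using work of Hajiaghayi and Mittal, obtains $O(m+n^{58.70})$ arithmetic operations. Lu, Xiao, and Fang [12] embed the price search in a numerical policy improvement method. An algorithm that reads the weights can therefore solve the game first and then walk to an optimum in $k$ attractive switches (Corollary 2.3).

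That observation says nothing about *combinatorial* switching rules, which decide from signs rather than numbers; compare [1]. The Random-Facet rule used in [2] is of this kind, as are Random-Edge and Zadeh's rule. All three have superpolynomial lower bounds [8,9]. The best upper bound we know for a combinatorial rule is $e^{O(\sqrt{n\ln(m/n)})}$, due to Hansen and Zwick and to Zwick; see [17]. On abstract acyclic unique sink orientations, even randomized algorithms need $n^{\Omega(\log n)}$ queries [18].

We show that signs suffice for MPGs. Our rule is deterministic, runs in polynomial time, and makes

$$O(km^2\log n)$$

single attractive switches. The weights are touched only by additions, subtractions, and comparisons in shortest path computations. Thus the subexponential term in [2] becomes a polynomial within the same improvement scheme. With randomization, the number of switches is polynomial in $k$ and logarithmic in the size of the game.

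There are two qualifications. First, our rule uses more information than Random-Facet: it knows the graph, and it sees which edges of Min lie on shortest paths. The evaluation procedure of [2] produces this information anyway. Second, the rule calls a polynomial time solver on guessed weights, so on general games it is slower than that solver. The bounds on the number of switches do not depend on the solver.

Several ingredients are borrowed. Learning a threshold function by cutting planes is due to Maass and Turán [13], and optimization through comparisons is studied in [5]. Replacing weights by bounded ones with the same signs is familiar from Frank and Tardos [10]. Short paths to the optimum are a standard property of unique sink orientations [15]. Section 8.2 adapts Clarkson's reweighting [4] with the sampling argument of [11].

**Outline.** Section 2 recalls the improvement scheme and defines sign rules. Sections 3 and 4 describe our rule, and Section 5 proves it correct. Sections 6 and 7 bound its cost. Section 8 treats games in which Max has few vertices, Section 9 gives lower bounds, and Section 10 concerns parity games.

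## 2 Preliminaries

### 2.1 Games and Longest-Shortest Paths

An MPG is a leafless digraph without parallel edges, with integer edge weights $w$ and with its vertices divided between Max and Min. The payoff of a play is the limit inferior of its average weight. Both players have optimal positional strategies [7]. Hence a vertex has positive value exactly when Max has a positional strategy under which all cycles reachable from it are positive. The *0-mean partition problem* asks for the set of these vertices.

As in [2], we first delete the set $Z$ of vertices of Min that can reach a nonpositive cycle within the subgraph of Min's vertices. This takes $O(nm)$ operations by the Bellman–Ford algorithm. We then add a sink $t$ and a *retreat* edge of weight $0$ from every vertex of Max to $t$.

We need slightly more general objects. An *instance* is a real-weighted digraph with a sink $t$ and a set $U$ of $k$ *controlled* vertices, each having a retreat edge to $t$ of arbitrary weight. The vertices outside $U\cup\{t\}$ are *free*. From now on, $n$ and $m$ count the vertices and edges of the instance. In asymptotic bounds we assume $k\ge2$.

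A *strategy* $\sigma$ selects one outgoing edge at each controlled vertex, and $G_\sigma$ is the graph left after deleting the unselected ones. The strategy is *admissible* if all cycles of $G_\sigma$ are positive. If some strategy is admissible, then so is the strategy $\sigma_0$ that retreats everywhere. In the instance obtained from an MPG, $\sigma_0$ is admissible.

For admissible $\sigma$, let $\mathrm{val}_\sigma(v)$ be the distance from $v$ to $t$ in $G_\sigma$, possibly $+\infty$. The set $F_\sigma$ of vertices with finite distance does not depend on the weights. An edge $e=(u,v)$ with both ends in $F_\sigma$ has *reduced weight*

$$r_\sigma(e)=w(e)+\mathrm{val}_\sigma(v)-\mathrm{val}_\sigma(u).$$

It is *tight* if $r_\sigma(e)=0$. Edges of $G_\sigma$ inside $F_\sigma$ have nonnegative reduced weight, and by admissibility the tight ones contain no cycle.

### 2.2 Attractive Switches

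An edge $e=(u,v)$ is *attractive* if $u\in U\cap F_\sigma$ and either $v\notin F_\sigma$ or $r_\sigma(e)>0$. An admissible strategy without attractive edges is *stable*. The next two lemmas are from [2, Section 5]. We include proofs for our instances.

**Lemma 2.1** *Switching an admissible $\sigma$ to an attractive edge $(u,v)$ gives an admissible $\sigma'$ with $\mathrm{val}_{\sigma'}\ge\mathrm{val}_\sigma$, strictly at $u$.*

**Proof.** Put $x=\mathrm{val}_\sigma$. Every edge $(p,q)$ of $G_{\sigma'}$ satisfies $w(p,q)+x(q)\ge x(p)$, and the new edge does so strictly. No edge of $G_{\sigma'}$ enters $F_\sigma$ from outside. A cycle through the new edge therefore lies in $F_\sigma$, and summing the inequalities shows that it is positive. All other cycles belong to $G_\sigma$. Summing along paths to $t$ gives the claim about values. □

**Lemma 2.2** *If $\sigma$ and $\pi$ are admissible and no edge of $\pi$ is attractive for $\sigma$, then $\mathrm{val}_\sigma\ge\mathrm{val}_\pi$.*

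**Proof.** Start at $v\in F_\sigma$. Follow $\pi$ at controlled vertices, and edges tight for $\sigma$ at free vertices. This walk in $G_\pi$ stays in $F_\sigma$ and uses only edges with $r_\sigma\le0$. It cannot close a cycle, since $\pi$ is admissible. So it reaches $t$ with weight at most $\mathrm{val}_\sigma(v)$. □

It follows that every maximal sequence of attractive switches ends in a stable strategy. It also follows that the stable strategies are exactly the *optimal* ones, which maximize all distances simultaneously among admissible strategies.

**Corollary 2.3** *If $\pi$ is optimal and $\sigma$ is admissible but not stable, then some edge of $\pi$ is attractive for $\sigma$. Switching to it decreases the number of vertices where $\sigma$ and $\pi$ differ.*

**Proof.** Otherwise $\sigma$ is optimal by Lemma 2.2, hence stable. Edges of $\sigma$ are never attractive for $\sigma$. □

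A stable strategy solves the 0-mean partition problem. Outside $F_\sigma\cup Z$, it confines the play to a graph whose cycles are positive. From $F_\sigma$, let Min follow tight edges. Then the play either enters $Z$ or uses only edges with $r_\sigma\le0$, so the value is at most $0$.

### 2.3 Sign Rules

**Definition 2.4** *The* sign pattern *of $\sigma$ lists $s_\sigma(e)=\operatorname{sgn}r_\sigma(e)\in\{-1,0,1\}$ for all edges inside $F_\sigma$. A* sign rule *is given the unweighted instance and an admissible initial strategy. In each step it receives the sign pattern of the current strategy and, unless that strategy is stable, switches to one attractive edge. It may remember earlier patterns.*

In particular, a sign rule cannot evaluate a strategy without moving there by attractive switches, and it cannot go back.

### 2.4 Two Known Results

**Theorem 2.5** (OpenAI; see [6, Theorem 1]) *The values of an MPG with binary-encoded integer weights can be computed in deterministic polynomial time.*

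**Theorem 2.6** (Vaidya [16]) *Given $m$ and rationals $R\ge2$ and $0<\rho\le1$, there is a deterministic procedure that proposes rational points $c_1,c_2,\dots\in\mathbb R^m$, receives a vector $g_i\in\{-1,0,1\}^m$ after each $c_i$, and has the following property. If a cube $Q\subseteq[-R,R]^m$ of side $2\rho$ satisfies*

$$\langle g_i,\,y-c_i\rangle>0\qquad\text{for all } y\in Q \text{ and } i\le N,$$

*then $N=O(m\log(mR/\rho))$. Its running time is polynomial in $m$ and the encoding lengths of $R$ and $\rho$.*

This is the usual guarantee for finding a point of $Q$ with a separation oracle. We call the vectors $g_i$ *cuts*. The ellipsoid method [14] can be used instead, at the price of another factor $m$ in $N$.

## 3 A High-Level Description of the Algorithm

The rule works in phases. In each phase it guesses a weight vector $z$, computes a strategy $\pi$ that is optimal for $z$, and switches toward $\pi$. While the observed signs agree with those predicted by $z$, Corollary 2.3 supplies a switch that is attractive for the true weights too. Within $k$ switches, the rule either reaches a stable strategy or observes a wrong prediction.

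A wrong prediction is a linear condition that $w$ satisfies and $z$ violates. If it is a strict inequality, it becomes a cut. If it is an equation, we impose it on all later guesses, which can happen at most $m$ times. Because ties are treated exactly, the weights need no perturbation and every switch is strictly improving.

The next phase starts from the strategy already reached. That strategy must be admissible for the new guess, although signs say nothing about cycles outside $F_\sigma$. We therefore confine each phase to the v1 subgraph where distances are still finite.

## 4 Forms, Guesses, and the Rule

### 4.1 Signs as Linear Conditions

A *form* is a vector $h\in\{-1,0,1\}^m$ with at most $n$ nonzero entries.

Given the sign pattern of $\sigma$, choose one outgoing tight edge of $G_\sigma$ at each vertex of $F_\sigma\setminus\{t\}$. These edges make a tree directed toward $t$. Let $P_v$ be the incidence vector of the tree path from $v$ to $t$, and let $\chi_e$ be the unit vector of edge $e$. For $e=(u,v)$ inside $F_\sigma$, put

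$$h_e=\chi_e+P_v-P_u .$$

This is zero for a tree edge and a signed fundamental cycle otherwise. So $h_e$ is a form known to the rule, and $\langle h_e,w\rangle=r_\sigma(e)$. A vector $z$ *agrees* with the pattern if $\operatorname{sgn}\langle h_e,z\rangle=s_\sigma(e)$ for all $e$ inside $F_\sigma$.

Fix the parameters

$$\Delta=n^m,\qquad \varepsilon=\frac1{4nm\Delta},\qquad \rho=\frac{\varepsilon}{2n},\qquad R=\Delta+1 .$$

By Hadamard's inequality, a $\{-1,0,1\}$-matrix of order at most $m$, with at most $n+1$ nonzero entries per row, has determinant at most $(n+1)^{m/2}\le\Delta$ in absolute value.

**Lemma 4.1** *Let the rows of $A$ be linearly independent forms, and let $c$ be rational with $\|Ac\|_\infty\le\varepsilon$. In polynomial time one can find a rational $z$ such that $Az=0$ and $|\langle h,z-c\rangle|\le1/4$ for every form $h$.*

**Proof.** If $A$ has no rows, take $z=c$. Otherwise choose columns forming a nonsingular square submatrix $B$, and subtract $B^{-1}Ac$ from the corresponding coordinates of $c$. The entries of $B^{-1}$ have absolute value at most $\Delta$. Hence $\|z-c\|_\infty\le m\Delta\varepsilon=1/(4n)$. □

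### 4.2 The Rule

The rule stores a matrix $A$, initially without rows. It also runs the procedure of Theorem 2.6, whose current proposal is denoted by $c$.

**Algorithm 1.** Repeat the following phase. Stop as soon as the current strategy $\sigma$ is stable.

1. While some attractive edge leads out of $F_\sigma$, switch to it.
2. If a row $h$ of $A$ has $|\langle h,c\rangle|>\varepsilon$, submit the cut $-\operatorname{sgn}\langle h,c\rangle\cdot h$ and end the phase.
3. Compute $z$ by Lemma 4.1. Let $H$ be the subgraph induced by the current set $F_\sigma$. Both $z$ and $H$ stay fixed for the rest of the phase.
4. If $z$ agrees with the current pattern, compute an optimal strategy $\pi$ of the instance $(H,z)$. Then, as long as $z$ agrees with the current pattern, switch to an attractive edge of $\pi$.
5. Pick an edge $e$ on which $z$ disagrees. If $s_\sigma(e)=0$, append $h_e$ to $A$. Otherwise submit the cut $s_\sigma(e)\,h_e$.

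Every decision depends only on the graph and the sign patterns.

## 5 Correctness of the Rule

### 5.1 Agreement Implies Progress

**Theorem 5.1** *Step 4 is well defined and makes at most $k$ switches, each attractive for the true weights.*

**Proof.** After step 1, every edge leaving a controlled vertex of $H$ belongs to $H$. The choices outside $H$ do not change in step 4, so the vertices outside $H$ remain unable to reach $t$. Throughout the step, finite distances and attractive edges under $w$ are therefore the same in $H$ as in $G$.

Suppose that $z$ agrees with the pattern of the current $\sigma$, and put $x(v)=\langle P_v,z\rangle$ for $v\in F_\sigma$. For $e=(u,v)$ inside $F_\sigma$, the number

$$z(e)+x(v)-x(u)=\langle h_e,z\rangle$$

has sign $s_\sigma(e)$. On edges of $G_\sigma$ it is nonnegative, and it vanishes exactly on the tight edges. These include the tree and contain no cycle. Thus all cycles of $G_\sigma$ inside $F_\sigma$ are positive under $z$, and $x$ is the distance to $t$ under $z$. It follows that $z$ and $w$ make the same edges attractive.

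At the first test in step 4, $F_\sigma$ is the whole vertex set of $H$. If that test succeeds, $\sigma$ is admissible in $(H,z)$, so $\pi$ exists. Each subsequent switch is attractive under $z$, so admissibility in $(H,z)$ persists by Lemma 2.1.

If $z$ agrees and $\sigma$ is not stable under $w$, then it is not stable in $(H,z)$ either. Corollary 2.3 gives an edge of $\pi$ that is attractive under $z$, hence under $w$. Each such switch reduces the number of differences from $\pi$. □

### 5.2 Disagreement Is Rare

**Lemma 5.2** *There is a vector $\hat w$ with $\|\hat w\|_\infty\le\Delta$ such that, for every form $h$,*

$$\langle h,w\rangle=0\ \Rightarrow\ \langle h,\hat w\rangle=0,\qquad \langle h,w\rangle>0\ \Rightarrow\ \langle h,\hat w\rangle\ge1 .$$

**Proof.** These finitely many conditions define a polyhedron that contains a large multiple of $w$. It contains no line, because the signed unit vectors are forms. Take a vertex. By Cramer's rule, each coordinate is a ratio of integer determinants, and the matrix in the numerator has at most $n+1$ nonzero entries per row, all $\pm1$. □

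**Theorem 5.3** *Algorithm 1 has $O(m^2\log n)$ phases.*

**Proof.** Every phase but the last appends a row or submits a cut. An appended form $h_e$ has $\langle h_e,z\rangle\ne0$, whereas $Az=0$. It is therefore independent of the earlier rows, and at most $m$ rows are appended. All rows vanish on $w$, hence on $\hat w$.

Let $Q=\hat w+[-\rho,\rho]^m\subseteq[-R,R]^m$. For every $y\in Q$ and every form $h$,

$$|\langle h,y-\hat w\rangle|\le n\rho=\varepsilon/2\le1/4 .$$

A cut $g$ from step 2 satisfies $\langle g,c\rangle<-\varepsilon$ and $\langle g,y\rangle\ge-\varepsilon/2$.

A cut $g$ from step 5 satisfies $\langle g,w\rangle>0$, so $\langle g,y\rangle\ge3/4$. Disagreement means $\langle g,z\rangle\le0$, so Lemma 4.1 gives $\langle g,c\rangle\le1/4$.

In both cases $\langle g,y-c\rangle>0$ throughout $Q$. By Theorem 2.6, the number of cuts is $O(m\log(mR/\rho))=O(m^2\log n)$. □

## 6 Efficient Computation of the Target Strategy

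Step 4 needs a strategy that also maximizes the finite distances. We obtain one from a solver for MPGs.

**Proposition 6.1** *Suppose that an instance with rational weights has an admissible strategy and no leaf other than $t$. Then an optimal strategy can be computed in polynomial time.*

**Proof.** Scale the weights to integers, and write $\mathrm{opt}(v)$ for the optimal distance. For $v\neq t$ and an integer $D$, add an edge from $t$ to $v$ of weight $-D$. Regard the result as an MPG in which Max owns $U$. We claim that $v$ has positive value if and only if $\mathrm{opt}(v)>D$.

If $\mathrm{opt}(v)>D$, an optimal strategy makes every cycle positive, including those through the new edge.

Conversely, let a positional strategy of Max make all cycles reachable from $v$ positive, and let $X$ be the set of reachable vertices. Keep this strategy on $X$ and retreat elsewhere. In the original instance, a cycle meeting $X$ now lies in $X$. A cycle avoiding $X$ has only free vertices, and is positive because some admissible strategy exists. So the new strategy is admissible. Each of its simple paths from $v$ to $t$ forms a positive cycle with the added edge, and thus has weight greater than $D$. This proves the claim.

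Finite optimal distances are integers bounded by $n$ times the largest absolute weight. Bisection with Theorem 2.5 therefore computes the vector $\mathrm{opt}$.

Now examine the non-retreat edges leaving $U$ one at a time, deleting an edge whenever this leaves $\mathrm{opt}$ unchanged. An optimal strategy of the final instance is optimal in the original one. It uses every surviving non-retreat edge leaving $U$, since an unused edge would have been deleted. These edges, completed by retreats, are the required strategy. □

The instance $(H,z)$ meets these hypotheses by Section 5.1, and its weights have $n^{O(1)}$ bits.

## 7 Complexity of the Algorithm

**Theorem 7.1** *Algorithm 1 is a deterministic sign rule. On every instance, from every admissible strategy, it reaches a stable strategy after*

$$O(km^2\log n)$$

*single attractive switches. Apart from the computation of sign patterns, it uses $n^{O(1)}$ bit operations, independently of the weights.*

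**Proof.** Each switch in step 1 removes a controlled vertex from $F_\sigma$ permanently, so there are at most $k$ such switches overall. Theorems 5.1 and 5.3 bound the others. Theorem 2.6, Lemma 4.1, and Proposition 6.1 give the time bound. □

**Corollary 7.2** *For integer thresholds, the decision, $p$-mean partition, and splitting into three sets problems of [2] can be solved by deterministic sign-based strategy improvement in time*

$$\min\big(O(n^2mW),\ n^{O(1)}\big).$$

*The weights and the threshold are accessed only by additions, subtractions, and comparisons of numbers of magnitude $O(nW)$.*

**Proof.** We may assume $|p|\le W$. Subtracting $p$ from all weights reduces the first two problems to the 0-mean partition. Splitting the vertices by value $<p$, $=p$, and $>p$ takes a second run, with the players exchanged and the weights negated.

A sign pattern costs $O(nm)$ operations by Bellman–Ford, so Theorem 7.1 gives a total bound $O(n^C)$ for a constant $C$. To obtain the minimum, first switch to arbitrary attractive edges for time $n^C$, and then start Algorithm 1 if necessary. With the incremental evaluation of [2, Section 6], any sequence of attractive switches finishes in time $O(n^2mW)$. □

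## 8 Variants of the Algorithm

Let $a$ be the number of edges leaving $U$, including retreats. We now remove the dependence on the size of Min's graph, and then nearly all dependence on $a$.

### 8.1 Compressing the Free Vertices

Let $S$ be a set of edges leaving $U$ that contains the retreats and the current strategy. Write $G_S$ for the instance in which all other edges leaving $U$ are deleted.

**Proposition 8.1** *A deterministic sign rule reaches a stable strategy of $G_S$ in $O(k^3|S|^2\log|S|)$ switches.*

**Proof.** For $l\in U\cup\{t\}$, let $d(v,l)$ be the least weight of a path from $v$ to $l$ all of whose vertices except the last are free. This includes $d(l,l)=0$.

Define an instance $C_S$ on $U\cup\{t\}$ with the same retreats and one new free vertex $[e]$ for each non-retreat edge $e=(u,v)\in S$. Add an edge $u\to[e]$ of weight $w(e)$, and an edge $[e]\to l$ of weight $d(v,l)$ whenever this is finite. The instance has $O(|S|)$ vertices and $O(k|S|)$ edges. Its graph does not depend on the weights.

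Strategies of $G_S$ and $C_S$ correspond. Walks in $C_S$ expand to walks of equal weight in $G_S$, and paths to $t$ in $G_S$ can be split at their controlled vertices. So an admissible strategy of $G_S$ is admissible in $C_S$, with the same distances on $U$ and with $\mathrm{val}([e])=\mathrm{val}(v)$. In particular, attractive edges correspond.

The sign pattern of $C_S$ can be read from that of $G$. The edge $u\to[e]$ has the sign of $e$. The reduced weight of $[e]\to l$ is the least sum of reduced weights along a path from $v$ to $l$ of the above kind. It is zero if one such path is tight throughout, and positive otherwise. We can therefore run Algorithm 1 on $C_S$ and apply Theorem 7.1. □

If Max has bounded outdegree, this gives $O(k^5\log k)$ switches, however large the rest of the game is.

### 8.2 Sampling the Controlled Edges

**Algorithm 2.** Give each edge leaving $U$ multiplicity $1$, and repeat the following round.

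1. Draw $6k^2$ such edges independently, with probabilities proportional to their multiplicities. Let $S$ consist of these edges, the retreats, and the current strategy.
2. Move to a stable strategy of $G_S$ by Proposition 8.1.
3. If no edge of $G$ is attractive, stop. If the attractive edges carry at most a $1/(3k)$ fraction of the total multiplicity, double their multiplicities.

**Theorem 8.2** *Algorithm 2 is a randomized sign rule that reaches a stable strategy after an expected*

$$O(k^8\log k\log a)$$

*single attractive switches. Counting additions, subtractions, and comparisons of weights and word operations at unit cost, it solves the 0-mean partition problem in expected time*

$$O\big(nm+km\log^2n+k^{O(1)}\log n\big).$$

**Proof.** Fix the state at the start of a round, and put $q=6k^2$. Imagine drawing $q+1$ edges. Call a draw *essential* if omitting it changes the optimal distances of the resulting subinstance. An optimal strategy uses $k$ edges, so at most $k$ draws are essential.

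If the last draw is attractive at the optimum for the first $q$ draws, it is essential by Lemma 2.1. By symmetry, the expected fraction of multiplicity on attractive edges in step 3 is at most $k/(q+1)<1/(6k)$. By Markov's inequality, the round stops or doubles with probability at least $1/2$.

Fix an optimal strategy $\pi$ of $G$. By Corollary 2.3, every doubling includes one of its $k$ edges. After $j$ doublings, the largest multiplicity is at least $2^{j/k}$, and the total is at most $a(1+1/(3k))^j$. Hence

$$2^{j/k}\le a\,e^{j/(3k)},$$

which gives $j\le3k\ln a$. The total multiplicity thus stays at most $a^2$, and the expected number of rounds is $O(k\log a)$. Each round has $|S|=O(k^2)$, and so makes $O(k^7\log k)$ switches.

For the time bound, compute $\mathrm{val}_{\sigma_0}$ once in $O(nm)$ time. Free vertices with infinite distance never matter again. The remaining edges leaving free vertices have nonnegative reduced weights under $\sigma_0$. So $k+1$ backward runs of Dijkstra's algorithm give all $d(v,l)$, in time $O(km\log n)$.

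Step 2 then works entirely in $C_S$ and takes time $k^{O(1)}$. In step 3, one run of Dijkstra's algorithm from $U\cup\{t\}$, initialized with the known distances, gives all other distances. A round therefore costs $O(m\log n+k^{O(1)})$. □

## 9 Long Sequences of Attractive Switches

The factor $\log a$ in Theorem 8.2 cannot be removed, and that theorem needs randomization.

**Proposition 9.1** *For all $k,b\ge2$ there is a game graph with $k$ controlled vertices and $n,a=\Theta(kb)$ on which, starting from $\sigma_0$ and for suitable weights, any given deterministic sign rule makes $(k-1)b$ switches. Any given randomized sign rule makes $\Omega(k\log b)$ switches in expectation for suitable weights.*

**Proof.** Take a controlled vertex $v_0$ with a loop of weight $-1$. Each of the other $k-1$ controlled vertices has edges to $b$ private free vertices, weighted by a permutation of $1,\dots,b$. Each free vertex has a single edge, of weight $0$, to $v_0$.

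At a controlled vertex, the pattern reveals only which edges are heavier than the current one. Against a deterministic rule, assign the smallest unused weight to each edge as it is chosen. This forces $b$ switches at each of the $k-1$ vertices.

Against a randomized rule, choose the permutations independently and uniformly. Given the history, the weights of the $j$ attractive edges at a vertex are in uniformly random order. The expected number $E_j$ of further switches there satisfies $E_0=0$ and $E_j=1+\frac1j\sum_{i<j}E_i$. Thus $E_b=1+\frac12+\dots+\frac1b$. □

## 10 Application to Parity Games

A parity game becomes an MPG when the edges leaving a vertex of color $c$ receive weight $(-n)^c$; see [2, Section 11]. The graph is unchanged, and our bounds on switches do not involve the weights. Theorems 7.1 and 8.2 therefore give the same numbers of switches for parity games, with $k$ counting the vertices of Even.

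## 11 Conclusions

Strategy improvement for mean payoff games admits a polynomial switching rule that reads only the graph and the signs along its own improving path. Consequently, the known superpolynomial lower bounds for particular combinatorial rules cannot extend to all sign rules with memory.

Three questions remain. Can a polynomial time rule do without the signs on Min's edges? Can it avoid calling a separate game solver, and so perhaps lower the best exponent for general games? And where between Proposition 9.1 and Theorem 8.2 does the true dependence on $k$ lie?
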